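# How Many Decoys Does It Take to Attack an Election?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the election recounting game of Elkind et al. [IJCAI 2019], in which an attacker alters ballots in at most $B_A$ districts and a defender then recounts at most $B_D$ of them. The attacker may have to give votes to candidates other than his favorite. We call these candidates *decoys* and ask how many he needs. Under Plurality over Voters, one decoy per possible recount always suffices. We show that this is asymptotically tight for every fixed $B_D\ge 15$, and that exponentially many decoys can be necessary when $B_D=\lfloor B_A/4\rfloor$. Under Plurality over Districts, the worst case is exactly $B_A$. Our construction also shows that manipulation under Plurality over Voters is $\Sigma_2^P$-complete even with unary vote counts, which settles a question of Elkind et al. Finally, for binary vote counts and $15\le B_D\le\sqrt{B_A}$, we determine the optimal exponent of its running time up to a constant factor, assuming the Exponential Time Hypothesis.

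## 1 Introduction

A recount is a standard remedy for suspected fraud, but one can rarely afford to recount everywhere. Elkind et al. [3] model this as a game between an attacker with budget $B_A$ and a defender with budget $B_D$. The attacker changes votes in some districts in order to elect a candidate $p$. The defender then restores some of these districts, aiming for a winner with as much true support as possible.

Since the defender cares about who wins, she can be threatened. If a recount would hand the election to someone even less popular than $p$, she prefers to let $p$ stand. The attacker may therefore profit from giving votes to other candidates, whom we call *decoys*. How many decoys can he need, as a function of the two budgets? One would expect few to suffice: a decoy's stolen votes count under many recounts, and the votes of several decoys can be pooled on one of them. We show that this expectation is wrong.

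**Known Results.** The game has been studied for *Plurality over Voters* (PV) and *Plurality over Districts* (PD). Elkind et al. [3, Example 5.2] show that transferring votes only to $p$ is not always enough. They prove that the attacker's problem is $\Sigma_2^P$-complete for PD with binary input. For the corresponding problem PV-Man they prove NP-hardness and note membership in $\Sigma_2^P$, leaving $\Sigma_2^P$-hardness open [3, before Theorem 3.3].

Gowda, Misra and Patel [4] show that PV-Man is FPT in the number $n$ of voters, using the fact that at most $2n$ candidates matter. They also show that it is W[1]-hard in $B_A$. The hardness proofs for PV-Man in both papers have $B_D=0$, where decoys are useless. We know of no earlier study of the number of decoys.

**Our Contributions.** Throughout, $B_D<B_A$. Let

$$N=\sum_{j=0}^{B_D}\binom{B_A}{j},\qquad H=\binom{B_A-B_D-3}{B_D}.$$

Thus $N$ is the number of recounts available against an attack on $B_A$ districts. We use $H$ only when $B_A\ge 2B_D+4$.

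**Theorem 1.** *Under PV, an attacker who can win can do so with at most $N-1$ decoys. If $B_D\ge15$ and $B_A\ge 2B_D+4$, there is an instance in which he can win, but every winning attack has at least $H$ decoys. Under PD, $B_A$ decoys always suffice and are sometimes necessary.*

We have $H=(1-o(1))N$ when $B_A\to\infty$ and $B_D=o(\sqrt{B_A})$. In this range, once $B_D\ge15$, almost every recount can require a decoy of its own. For $B_D=\lfloor B_A/4\rfloor$, the bound $H$ grows faster than $1.6^{B_A}$.

The construction behind Theorem 1 also shows how much difficulty the defender adds to the attacker's problem.

**Theorem 2.** *PV-Man is $\Sigma_2^P$-complete, even when vote counts are given in unary.*

**Theorem 3.** *Let $|I|$ be the input length, with vote counts in binary. For $B_D\ge1$, PV-Man can be solved in time $f(B_A)\,|I|^{O(N)}$ for a computable function $f$. Under the Exponential Time Hypothesis (ETH), there is an absolute constant $\delta>0$ such that, for all fixed $B_D\ge15$ and $B_A\ge2B_D+4$, every algorithm with running time $O(|I|^\rho)$, $\rho\ge1$, has $\rho\ge\delta H$. This holds even with only $B_A+1$ districts.*

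Under ETH, the optimal exponent is therefore $\Theta\big(\binom{B_A}{B_D}\big)$ for $15\le B_D\le\sqrt{B_A}$. In terms of $B_A$ alone, the exponent is itself exponential: $O(2^{B_A})$ is achievable, while $O(1.6^{B_A})$ is not.

**Related Work.** Yin et al. [13] and Dey et al. [2] study defenders who move first, and who therefore face no threats of this kind. For background on manipulation, see the survey [1]. Our algorithm uses the recent FPT algorithms for 4-block integer programming of Jansen, Ohnesorge and Wambsganz [7] and of Koutecký, Lassota and Ligthart [9].

## 2 Preliminaries

We use the model of [3]. There are $m$ candidates, $k$ districts and a tie-breaking order $\succ$. Candidate $c$ has $v_{ic}$ true votes in district $i$. Under both rules below, the highest score wins, and all ties are broken by $\succ$.

- **PV:** A candidate's score is its total number of votes.
- **PD:** Each district has a positive weight, which goes to its plurality winner. A candidate's score is the total weight it receives.

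An *attack* chooses a set $M$ of at most $B_A$ districts and reports nonnegative integer counts $v_{ic}+x_{ic}$. Here $x_{ic}=0$ for $i\notin M$, and every district satisfies

$$\sum_c x_{ic}=0,\qquad \sum_c\max(0,x_{ic})\le\gamma_i$$

for a given bound $\gamma_i$. A *decoy* is a candidate $c\neq p$ with $x_{ic}>0$ for some $i$.

A *recount* restores the true votes in at most $B_D$ districts of $M$. Districts that are not recounted are said to *stand*. Recounting an unchanged district has no effect, so we may allow any set of at most $B_D$ districts as a recount. For the same reason we may assume $|M|=B_A$.

The defender maximizes the true score of the eventual winner, breaking ties by $\succ$. An *ally* is $p$ or a candidate whom $p$ beats in the true election. Thus an attack is *winning* if and only if **every recount elects an ally, and some recount elects $p$**. The problem PV-Man asks whether a winning attack exists under PV.

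We use the following known results.

- **Quantified DNF.** Deciding $\exists\xi\,\forall\zeta\,\varphi(\xi,\zeta)$ for a DNF formula $\varphi$ is $\Sigma_2^P$-complete [11].
- **Subset Sum.** Under ETH there is a $\delta_0>0$ such that Subset Sum on $\nu$ positive integers of $O(\nu)$ bits cannot be solved in time $O(2^{\delta_0\nu})$ [5, 6].
- **4-block integer programs.** Consider an integer program whose variables are divided into one global group and any number of local groups. Apart from some linking equations, each equation involves only global variables and one local group. Variables may have individual bounds. Feasibility is FPT in the largest absolute matrix entry, the maximum group size, the number of linking equations, and the maximum number of other equations per group [7, Theorem 1.1; 9, Theorem 2].

Our lower bounds pass through an auxiliary problem, **Bonus Cover**. An instance consists of:

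- integers $h>b$;
- disjoint nonempty sets $F$ of *friends* and $G$ of *guards*, and a subset $G'\subseteq G$;
- integer budgets $X,Y\ge0$, with $X=0$ if $G'=\emptyset$;
- for each $c\in F\cup G$, a function $f_c(R)=\beta_c+\sum_{i\in R}\mu_{ic}$ on subsets of $[h]$, with integer coefficients and all $\mu_{ic}\ge0$.

A *solution* assigns integer bonuses $z_d\ge0$ of total at most $Y$ to the friends, and integer penalties $e_g\ge 0$ of total at most $X$ to the guards, with $e_g=0$ outside $G'$. It must satisfy

$$\max_{d\in F}\big(f_d(R)+z_d\big)\ \ge\ \max_{g\in G}\big(f_g(R)-e_g\big)\qquad\text{for every $b$-subset }R\subseteq[h].$$

## 3 Plurality over Voters (PV)

We start with the upper bounds. Given a winning attack, let $Q$ be the set of candidates elected by some recount. Then $p\in Q$ and $|Q|\le N$. Hand every positive gain $x_{ic}$ with $c\notin Q$ to $p$. This respects the bounds $\gamma_i$. Under each recount, the score of $p$ does not fall, the other scores in $Q$ are unchanged, and the scores outside $Q$ do not rise. So each recount elects either its previous winner or $p$, and the attack still wins.

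**Proposition 4.** *Every yes-instance of PV-Man has a winning attack with at most $N-1$ decoys.*

For an algorithm, guess $M$ and an ally $q_R$ who wins under each recount $R\subseteq M$, with $q_R=p$ at least once. Write $x_{ic}=x^+_{ic}-x^-_{ic}$ with $0\le x^+_{ic}\le\gamma_i$ and $0\le x^-_{ic}\le v_{ic}$. Let $s_c$ be the true score of $c$, and introduce a variable $t_R$ for the winning score under $R$. The guess is realizable if and only if the following system has an integer solution:

$$\sum_c x_{ic}=0,\quad \sum_c x^+_{ic}\le\gamma_i\quad(i\in M),\qquad\quad s_c+\sum_{i\in M\setminus R}x_{ic}+\sigma_{cR}=t_R\quad(\text{all }c,R).$$

Here we require $\sigma_{cR}=0$ if $c=q_R$, $\sigma_{cR}\ge1$ if $c\succ q_R$, and $\sigma_{cR}\ge0$ otherwise.

This is a 4-block program with one local group per candidate. Its global variables are the $t_R$ and the slack variables of the $B_A$ inequalities. All matrix entries lie in $\{0,\pm1\}$, and all block dimensions are $O(2^{B_A})$. This gives the following.

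**Proposition 5.** *PV-Man can be solved in time $f(B_A)\,k^{B_A}m^N|I|^{O(1)}$ for a computable function $f$.*

We now come to the main construction, beginning with the idea. We want each friend to be close to victory under its own recounts and far from it otherwise. This is easy to arrange if the attacker must remove all of the friends' votes from the attacked districts. The obstacle is that these votes must go somewhere, and an ally who collects them could serve as a decoy for all recounts.

We therefore force the attacker to spend them on allies whose true scores are very low. These allies are needed against a few special recounts, which we call tests. A friend could handle the tests more cheaply, but then no recount would elect $p$. In the end exactly $Y$ spare votes remain, and the attacker must distribute them as bonuses.

**Lemma 6.** *A Bonus Cover instance with $b\ge15$ can be transformed in polynomial time into an equivalent PV-Man instance with $B_D=b$, $B_A=h+b+3$ and $B_A+1$ districts. Its vote counts are polynomially bounded in the size and the numbers of the given instance. Moreover, every winning attack yields a solution with the following property: if $\sum_d z_d=Y$, then every friend with $z_d>0$ is a decoy.*

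*Proof.* We first fix some numbers.

**Parameters:** Choose integers $u,r$ with $u+r=b+1$ and $u-r\in\{4,5\}$. Put $\kappa=u-r-2\in\{2,3\}$. Then $r\ge6$, $u\ge10$ and $u\ge2\kappa+5$. Let $Z$ be the least multiple of $u$ that exceeds $X+2Y+\max_c(|\beta_c|+\sum_i\mu_{ic})$. Define

$$V=X+\sum_{i=1}^h\Big(\sum_{d\in F}(\mu_{id}+4Z)+\sum_{g\in G}(\mu_{ig}+8Z)\Big),\qquad L=16ur(h+1)V.$$

Note that $V\ge12hZ$ and $L>1000\,rV$. One should think of $L$ as the unit and of $V$ as negligible. Further, let

$$\varepsilon=\frac{L}{16r},\qquad \ell=uL-\varepsilon,\qquad \pi=\frac{uL}{r}-\varepsilon,$$

$$E=\frac{(\kappa+7/4)L}{h+1},\qquad E'=(h+1-b)E,\qquad W=(h+1)E+V,$$

$$s_p=2Z+6Z(h-b)+Y,\qquad \alpha=\frac{r\pi+E'+Y-s_p}{u},\qquad\lambda=(r+1)L-\alpha .$$

All of these are integers. For $\alpha$, observe that $u$ divides $r\pi=uL-L/16$, as well as $E$ and $Z$. The definitions give

$$2V<\varepsilon\le \tfrac{L}{96},\quad 0.99L<\alpha<1.5L,\quad \pi<\tfrac{11}{6}L,\quad E+V<L<\lambda,\quad 2W\le(u-\tfrac32)L+2V. \tag{1}$$

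**Candidates:** We take the friends and the guards, the preferred candidate $p$, a *leader* $a$, a *collector* $y$, and *helpers* $w_1,\dots,w_r$.

**Districts:** The table lists the districts. An entry "all" means that every vote in the district may be changed.

| District | Number | True votes | $\gamma$ |
|---|---|---|---|
| primary | $u$ | $L$ for each of $a,w_1,\dots,w_r$ | all |
| secondary | $r$ | $\ell$ for $y$, and $\pi$ for $p$ | all |
| index $D_0$ | $1$ | $E$ for $p$ | all |
| index $D_i$, $i\in[h]$ | $h$ | $E$ for $p$; $\mu_{id}+4Z$ for each $d\in F$; $\mu_{ig}+8Z$ for each $g\in G$ | all |
| penalty | $1$ | $X$ for each $g\in G'$ | $X$ |
| baseline | $1$ | see below | $0$ |

If $X=0$, we put one immovable vote for a guard in the penalty district to keep it nonempty.

The $b+1$ primary and secondary districts are *large*. The index and penalty districts are *small*, and their bounds $\gamma$ sum to $W$. With $B_A=h+b+3$, the attacker can attack all large and small districts. With $B_D=b$, at least one large district and at least $h+1-b$ index districts stand under every recount.

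**Voting outcomes:** The baseline district lets us prescribe all true scores up to a common additive constant, which we subtract from all scores from now on. We give $p$ the true score $s_p$, and set

$$s_a=uL,\qquad s_y=(u-1)L-W-\lambda=\alpha-\tfrac74L-V,\qquad s_{w_j}=uL-\ell-\pi=\varepsilon-\pi,$$

$$s_d=2Z+f_d([h])+4Z(h-b)\quad(d\in F),\qquad s_g=2Z+f_g([h])+8Z(h-b)\quad(g\in G).$$

Then $s_y,s_{w_j}<0<s_d<s_p<s_g<V<s_a$. So the allies are $p$, $y$, the helpers and the friends. Ties are broken in favor of $p$ first, and of the other allies next.

For later use, put $y_0=s_y+u\lambda-r\ell+E'$. Substituting gives $y_0=\alpha-\frac{13}8L-V+s_p-Y$, and hence

$$-0.64L<y_0<-L/8. \tag{2}$$

**Forward Direction.** Take a solution. By increasing bonuses and penalties, we may assume that both budgets are spent exactly. The attacker acts as follows.

- In each index district, he gives all votes to $y$.
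- In the penalty district, he moves $e_g$ votes from each guard $g$ to $y$.
- In the $j$-th secondary district, he gives all votes to $w_j$.
- In each primary district, he gives $\lambda$ votes to $y$ and $\alpha$ votes to $p$. In one of them, he then passes $z_d$ of the votes of $p$ to each friend $d$.

Suppose the recount is $\{D_i:i\in R\}$ for a $b$-subset $R\subseteq[h]$. Then $a$ scores $0$, a friend $d$ scores $2Z+f_d(R)+z_d>0$, and a guard $g$ scores $2Z+f_g(R)-e_g$. Since we started from a solution, an ally wins.

Every other recount contains fewer than $b$ of $D_1,\dots,D_h$, so all friends and guards have negative scores. If $i$ primary districts are recounted, $a$ scores $iL\ge0$. It suffices to find an ally who scores at least as much.

- If the $j$-th secondary district stands for some $j$, then $w_j$ scores exactly $iL$.
- Otherwise $u'=u-i\ge1$ primary districts stand, and at most $b-r-i=u'-1$ small districts are recounted. Then $y$ scores at least $s_y+W+u'\lambda-(u'-1)(E+V)\ge(u-1)L\ge iL$.

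Finally, under the recount $\{D_0,\dots,D_{b-1}\}$, candidate $p$ scores $s_p+u\alpha-Y-r\pi-E'=0$. The leader and the helpers also score $0$, while $y$ scores at most $y_0+V<0$. So this recount elects $p$, and the attack wins.

**Reverse Direction.** Fix a winning attack $x$. Let $\theta_c$ be the positive part of the net gain of $c$ over all small districts together. Then $\sum_c\theta_c\le W$. In any set of small districts, $p$ gains at most $V$ votes, and any other ally loses at most $V$.

Fix a recount $R^*$ that elects $p$, and let $P$ be the score of $p$ under it. Let $u'$ and $r'$ be the numbers of primary and secondary districts that stand under $R^*$. Comparing $p$ with $a$ gives

$$P\ge(u-u')L\ge0. \tag{3}$$

The *test* of a large district $J$ is the recount of the other $b$ large districts. In this test, $a$ scores at least $(u-1)L$ if $J$ is primary, and at least $uL$ if $J$ is secondary. Candidate $p$ scores at most $2V+(r+1)L$ or $2V+\ell$, respectively, which is less. So the test is won by an ally $q\ne p$.

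The score of $q$ in the test is at most $s_q+\theta_q+x_{Jq}$. Also, $x_{Jp}+x_{Jq}$ is at most $(r+1)L$ or $\ell$, respectively. Therefore

$$x_{Jq}\ge(u-1)L-\theta_q-s_q,\qquad x_{Jp}\le\theta_q-\kappa L+s_q\le\theta_q-L\qquad(J\text{ primary}), \tag{4}$$

$$x_{Jq}\ge uL-\theta_q-s_q,\qquad x_{Jp}\le\theta_q-\varepsilon+s_q\le\theta_q\qquad(J\text{ secondary}). \tag{5}$$

The collector gains at most $\pi<uL-W$ in a secondary district, so by (5) it wins no secondary test.

*Claim 1. The collector wins every primary test.*

In a primary district $x_{Jq}\le(r+1)L$, so (4) gives $\theta_q\ge\kappa L-V>W/2$. Hence a single ally $q$ wins all primary tests. Suppose that $q\ne y$.

Let $T=(u-1)L-W-V$. By (1), $T-W\ge L/2-3V>2V$. Let $n_c$ be the number of secondary districts that stand under $R^*$ and whose tests are won by $c$.

Suppose a friend or helper $c$ wins the tests of $t\ge1$ large districts that stand under $R^*$. By (4) and (5), its true score and its net gains in these districts and in the standing small districts add up to at least

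$$s_c+t\big((u-1)L-W-s_c\big)-V\ge tT.$$

In the remaining districts it can lose votes only in primary districts whose tests it does not win, at most $L$ in each. Since $p$ wins under $R^*$, we obtain

$$P\ge(u'+n_q)T,\qquad P\ge n_cT-u'L\quad\text{for all }c.$$

In particular $P\ge T$, because some large district stands. On the other hand, (4) and (5) give

$$P\le 2V+u'(\theta_q-L)+\sum_c n_c\theta_c\le 2V-u'L+\frac WT(P+u'L)\le 2V+\frac WT P.$$

Thus $T-W\le P(1-W/T)\le2V$, a contradiction. This proves Claim 1.

The collector has no true votes in the small districts. Write its total gain there as $W-\eta$, where $\eta\ge0$. Call a vote *stray* if it is reported for a candidate other than $y$ in an index district, or gained by such a candidate in the penalty district. There are at most $\eta$ stray votes, so $\theta_c\le\eta$ for all $c\neq y$.

By (4), $y$ holds at least $\lambda+\eta$ reported votes in each primary district. All other candidates together hold at most $\alpha-\eta$ there. In particular, $\eta\le\alpha$.

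*Claim 2. Under $R^*$ all large districts stand, and every secondary test is won by a helper.*

By (5) and the identity $s_p-E'=r\pi+Y-u\alpha$,

$$P\le r\pi+Y-u\alpha+u'(\alpha-\eta)+(r'+1)\eta\le r\pi+Y-3\eta. \tag{6}$$

Friends have no true votes in large districts. A friend who won the test of a standing secondary district would therefore score at least $uL-\eta-V$ under $R^*$. This exceeds the bound (6), since $r\pi=uL-L/16$. So all these tests are won by helpers, and for them (5) gives $x_{Jp}\le\eta-\pi$. With $i=u-u'$ and $j=r-r'$, the bound (6) improves to

$$P\le Y+j\pi-u\alpha+u'(\alpha-\eta)+(r'+1)\eta\le Y+j\pi. \tag{7}$$

If $i>j$, then both $u'$ and $r'+1$ are at most $u-j-1$. Then (7) and (1) give $P\le Y+j\pi-(j+1)\alpha<jL$, contradicting (3). Hence $i\le j$.

Now suppose $j\ge1$. Under $R^*$, the collector scores at least

$$s_y+u'\lambda-r'\ell+E'-\eta=y_0-i\lambda+j\ell-\eta\ge y_0+j(\ell-\lambda-\alpha).$$

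Since $\ell-\lambda-\alpha=(u-r-1)L-\varepsilon>2.9L$, this exceeds $2jL$ by (2). But $P\le Y+j\pi<2jL$, a contradiction. So $i=j=0$, which proves Claim 2.

We can now read off a solution. For $c\in F\cup\{p\}$, let $z_c$ count the reported votes of $c$ in large districts together with its stray votes. For a guard $g$, let $e_g$ be the positive part of its net loss in the penalty district. Then $\sum_g e_g\le X$, and $e_g=0$ outside $G'$.

By Claim 2 and (5), a helper holds all but at most $\eta$ of the reported votes of each secondary district. Thus

$$z_p+\sum_{d\in F}z_d\le u(\alpha-\eta)+(r+1)\eta\le u\alpha-3\eta.$$

Whenever all large districts stand, $p$ scores at most $s_p-r\pi-E'+z_p=Y-u\alpha+z_p\le Y$. Since $P\ge0$, we get $z_p\ge u\alpha-Y$, and hence

$$\sum_{d\in F}z_d+3\eta\le Y. \tag{8}$$

Consider the recount $\{D_i:i\in R\}$ for a $b$-subset $R\subseteq[h]$. Every guard $g$ scores at least $2Z+f_g(R)-e_g>2Y$. No ally outside $F$ scores this much:

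- Candidate $p$ scores at most $Y$.
- A helper scores at most $P\le Y$ under $R^*$, and has no true votes in small districts. So it now scores at most $Y+\eta\le2Y$.
- Since $p$ holds at least $u\alpha-Y-(r+1)\eta$ votes in the primary districts, $y$ holds at most $u\lambda+Y+(2r+1)\eta$ votes in the large districts. Its score is at most $y_0+V+Y+(2r+1)\eta$, which is negative by (2) and (8).

The winner is therefore a friend $d$, and its score is at most $2Z+f_d(R)+z_d$. Thus $f_d(R)+z_d\ge f_g(R)-e_g$ for every guard $g$, and $(z,e)$ is a solution.

Finally, if $\sum_d z_d=Y$, then (8) gives $\eta=0$, so there are no stray votes. A friend with $z_d>0$ then holds a reported vote in a large district, where it has no true votes. It is therefore a decoy. ∎

We apply Lemma 6 three times. The first application gives the lower bound on decoys.

**Lemma 7.** *If $B_D\ge15$ and $B_A\ge2B_D+4$, there is a yes-instance of PV-Man in which every winning attack has at least $H$ decoys.*

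*Proof.* Let $b=B_D$, $h=B_A-b-3$, $X=0$ and $Y=\binom hb=H$. Take one guard, with $f_g\equiv0$. For each $b$-subset $Q\subseteq[h]$, take a friend with

$$f_Q(R)=-1-(Y+1)\,|Q\setminus R|.$$

Only the friend of $R$ can match the guard at $R$, and it needs a positive bonus to do so. The unique solution therefore gives every friend a bonus of $1$, and it spends all of $Y$. By Lemma 6, the attacker can win, and all $H$ friends are decoys in every winning attack. ∎

To compare the bounds, write $b=B_D$ and note that

$$H\ge\Big(1-\frac{b+3}{B_A-b}\Big)^{b}\binom{B_A}{b},\qquad N\le\Big(1-\frac b{B_A-b+1}\Big)^{-1}\binom{B_A}{b}.$$

So $H=(1-o(1))N$ for $b=o(\sqrt{B_A})$, and $H=\Theta(N)$ for $15\le b\le\sqrt{B_A}$. For $b=\lfloor B_A/4\rfloor$, Stirling's formula gives $H=\big((27/4)^{1/4}+o(1)\big)^{B_A}$, where $(27/4)^{1/4}>1.61$.

Our second application lets the attacker buy terms of a DNF formula so as to make it a tautology. This is in the spirit of the DNF minimization problems studied by Umans [12].

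**Lemma 8.** *PV-Man is $\Sigma_2^P$-hard with unary vote counts.*

*Proof.* We reduce from deciding $\exists\xi_1,\dots,\xi_\nu\,\forall\zeta\,\varphi$, with $\varphi$ in DNF.

**Variables:** We keep the variables $\zeta$. We add a variable $t_\chi$ for each of the $2\nu$ literals $\chi$ over $\xi$, and selector variables $\sigma_1,\dots,\sigma_\nu$. We pad with unused variables until there are $b\ge15$ in total. We identify $[h]$, where $h=2b$, with their literals, so that terms are subsets of $[h]$.

**Terms:** The following terms have price $0$:

1. $\{v,\neg v\}$ for every variable $v$;
2. $\{\sigma_j,t_{\xi_j}\}$ and $\{\sigma_j,t_{\neg\xi_j}\}$ for every $j$;
3. every term of $\varphi$, with each literal $\chi$ over $\xi$ replaced by $t_\chi$, and with $\neg\sigma_1,\dots,\neg\sigma_\nu$ added.

The terms $\{\neg t_\chi\}$ have price $1$. Set $Y=\nu$ and $X=0$, and take one guard with $f_g\equiv0$. For each term $Q$, take a friend with $f_Q(R)=-\mathrm{price}(Q)-(Y+1)|Q\setminus R|$.

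**Equivalence.** A solution amounts to buying the terms $\{\neg t_\chi\}$ for a set $S$ of at most $\nu$ literals $\chi$, so that every $b$-subset contains a free or a bought term.

Terms of type 1 cover exactly the $b$-subsets that are not truth assignments. The bought terms cover the assignments in which $t_\chi$ is false for some $\chi\in S$. Terms of types 2 and 3 are monotone in the variables $t_\chi$. So it is necessary and sufficient that they cover all assignments in which $t_\chi$ is true exactly for $\chi\in S$.

Among these assignments, those with a true selector are all covered if and only if $S$ contains a literal of every $\xi_j$. As $|S|\le\nu$, this means that $S$ is a truth assignment to $\xi$. Those with no true selector are then all covered if and only if $\varphi(S,\zeta)$ holds for all $\zeta$.

All numbers are polynomially bounded, so Lemma 6 completes the reduction. ∎

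PV-Man lies in $\Sigma_2^P$: one guesses an attack and a recount that elects $p$, and checks that all recounts elect allies. This proves Theorem 2.

Our third application uses a pair of recounts to select one partial sum of a Subset Sum instance. Splitting the input into groups and listing the choices for each group is a standard device; see, for example, [10].

**Lemma 9.** *Under ETH there is a $\delta>0$ with the following property. Fix $B_D\ge15$ and $B_A\ge2B_D+4$. If PV-Man with these budgets, $B_A+1$ districts and binary vote counts can be solved in time $O(|I|^\rho)$, $\rho\ge1$, then $\rho\ge\delta H$.*

*Proof.* Let $b=B_D$, $h=B_A-b-3$ and $t=\lfloor H/2\rfloor$. The $b$-subsets of $[h]$ can be listed so that consecutive sets differ by one exchange [8]. We thus obtain $2t$ distinct $b$-subsets $R_j=Q_j\cup\{i_j\}$ and $R'_j=Q_j\cup\{i'_j\}$, for $j\in[t]$.

Take a Subset Sum instance with $\nu$ numbers of total $K$ and target $\tau\le K$. Split the numbers into $t$ groups of size at most $\lceil\nu/t\rceil$. Set

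$$\Lambda=2tK+1,\qquad Y=t\Lambda+\tau,\qquad X=2(tK-\tau),\qquad \Gamma=(t+1)\Lambda>X+Y.$$

**Friends:** For each $j$ and each subset sum $\sigma$ of group $j$, take a friend $d_{j,\sigma}$ with the function

$$R\mapsto-2\Gamma-4\Gamma|Q_j\setminus R|+(2\Gamma-\Lambda-\sigma)\,[i_j\in R]+(2\Gamma-\Lambda-2K+\sigma)\,[i_j'\in R].$$

Its value is $-(\Lambda+\sigma)$ at $R_j$ and $-(\Lambda+2K-\sigma)$ at $R'_j$. At every other $b$-subset, its value lies between $-4b\Gamma$ and $-2\Gamma$.

**Guards:** For each of the $2t$ chosen sets $S$, take a guard with the function $R\mapsto-4b\Gamma|S\setminus R|$. This guard has value $0$ at $S$, and it exceeds no friend at any other $b$-subset. The guards of the sets $R'_j$ form $G'$.

**Forward Direction.** Suppose the groups have subset sums $\sigma_j$ with $\sum_j\sigma_j=\tau$. Give $d_{j,\sigma_j}$ the bonus $\Lambda+\sigma_j$, and give the guard of $R'_j$ the penalty $2(K-\sigma_j)$. This is a solution.

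**Reverse Direction.** Since $X+Y<\Gamma$, only friends of group $j$ can match the guards at $R_j$ and $R'_j$. Doing so costs at least $\Lambda$ in bonuses and penalties, and at least $2\Lambda$ if two different friends are used. As $X+Y<(t+1)\Lambda$, a single friend $d_{j,\sigma_j}$ serves both sets, for every $j$. Hence

$$\sum_j(\Lambda+\sigma_j)\le Y\qquad\text{and}\qquad\sum_j(\Lambda+2K-\sigma_j)\le X+Y.$$

The first inequality gives $\sum_j\sigma_j\le\tau$, and the second gives $\sum_j\sigma_j\ge\tau$.

For fixed budgets, the Bonus Cover instance has size $2^{\nu/t}\nu^{O(1)}$. Lemma 6 and the assumed algorithm then solve Subset Sum in time $2^{C\rho\nu/t}\nu^{O(1)}$, for an absolute constant $C$. Under ETH this forces $\rho\ge\delta_0t/C\ge\delta_0H/(3C)$. ∎

Since $B_A\le N$ whenever $B_D\ge1$, Proposition 5 and Lemma 9 prove Theorem 3.

## 4 Plurality over Districts (PD)

Under PD, only the winner of each district matters. Given a winning attack, hand all positive gains in each district to the reported winner of that district. This respects the bounds $\gamma_i$ and changes no district winner, so it changes the outcome of no recount. Afterwards, at most one candidate gains votes in each attacked district.

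**Proposition 10.** *Under PD, an attacker who can win can do so with at most $B_A$ decoys.*

**Lemma 11.** *For all $0\le B_D<B_A$, there is a PD instance in which the attacker can win, but every winning attack has at least $B_A$ decoys.*

*Proof.* For each $i\in[B_A]$, take a district of weight $1$ with three votes for $a$, two votes for a candidate $d_i$, and $\gamma_i=1$. Add an immutable district of weight $B_D+1$ won by $p$. Break ties by $a\succ p\succ d_1\succ\dots\succ d_{B_A}$. The true winner is $a$.

The only way to change the winner of district $i$ is to move a vote from $a$ to $d_i$. If the attacker does so in all $B_A$ districts, then $a$ has weight at most $B_D$ after any recount, and $p$ wins. Otherwise the defender can restore $a$ to weight at least $B_D+1$, and $a$ wins. So all the $d_i$ are decoys in every winning attack. ∎

Propositions 4 and 10, together with Lemmas 7 and 11, prove Theorem 1.

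## 5 Concluding Remarks

We have seen that an attack under PV may need a separate decoy for almost every recount, while one decoy per attacked district is enough under PD. The same construction makes PV-Man $\Sigma_2^P$-complete. Under ETH and with binary vote counts, it also forces a running time whose exponent is exponential in the attacker's budget.

Our lower bound for PV requires $B_D\ge15$ and $B_A\ge2B_D+4$. We have not optimized the constant $15$, and we do not know whether a bounded number of decoys suffices against a single recount. The case of a defender who can recount most of the attacked districts is also open. Finally, it would be interesting to know whether the lower bound of Theorem 3 holds for unary vote counts, and whether PV-Man with binary vote counts remains $\Sigma_2^P$-hard for a constant number of candidates.
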